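# What a Correct Mode Costs: A Sharp Trade-off between Modal Bias and Expressed Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Nikolaou (2026) splits the excess risk of a classifier into two parts. *Expressed information* is the entropy of its prediction over training samples, and *modal bias* is the error of its most frequent prediction. His guarantee for label-free model selection assumes that modal bias is zero. We determine how closely this assumption can be met over a class of problems, and at what price.

For every compact, convex, symmetric class of regression functions, we prove a lower bound on the expressed information of any learner whose mode is correct wherever the margin exceeds $\tau$. Under a regularity condition, we construct a learner that matches the bound up to constants. The price is set by the *harmonic mean* of the effective dimension of the class over logarithmic scales.

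For $\beta$-Hölder functions in dimension $d$ and margin exponent $\alpha$, modal bias $\delta\in[e^{-n},n^{-C}]$ costs expressed information of exact order $(\ln(1/\delta)/n)^{\alpha\beta/(2\beta+d)}$. Zero modal bias forces every prediction to be a fair coin. As an application, a majority vote of $B\le n^{2\beta/d}$ independent copies can be minimax optimal for the pooled sample while each copy loses only a factor $\ln B$ in sample size. That loss is unavoidable.

## 1 Introduction

Retrain a learner on fresh samples and record its prediction at one input $x$. The predictions have a most frequent value, the *mode*, and an entropy $V(x)$. Nikolaou (2026, Theorem 9) bounds excess risk from both sides in terms of these two objects. He shows that, among learners with a correct mode, pointwise smaller $V$ means smaller excess risk (Proposition 21). For Lipschitz problems he gives the nearest-neighbour rate $\mathbb EV=O(n^{-\alpha/(d+2)})$ (Proposition 18). In his experiments the bias of interpolators is negligible in classification, but not in regression.

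These results raise two questions.

**(Q1)** *How much must a learner express in order to guarantee a correct mode?*

**(Q2)** *The mode is what a large majority vote predicts. Can a learner be accurate on its own while its vote makes optimal use of all the voters' data?*

**Why the classical trade-off does not apply.** An estimator with mean bias $\tau$ must pay the full variance of working at resolution $\tau$ (Low, 1995). For Hölder functions that variance is polynomial in $1/\tau$. A correct mode asks for much less: the right label need only be more likely than the wrong one, by any amount. This fixes the sign of an expectation and gives no lower bound on its slope, which is what Cramér–Rao arguments need.

**The approach in brief.** The mean prediction of a learner is a polynomial in the regression function. A correct mode forces this polynomial to have many zeros along a suitable curve. Jensen's formula then keeps it small at margins far above $\tau$. For the converse, we build a bounded statistic whose mean vanishes to high order at many resolutions simultaneously.

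**A running example.** For Lipschitz problems, raising the nearest-neighbour rate from $n^{-\alpha/(d+2)}$ to $(\ln n/n)^{\alpha/(d+2)}$ is enough to push modal bias below any fixed power of $1/n$. For large powers the logarithm is necessary. Removing modal bias altogether leaves only coin tossing.

**Contributions.**

1. **A lower bound for every learner** (Section 3). It has explicit constants and holds at each individual regression function in the half-size class.
2. **A matching learner** (Section 4), which can be made to interpolate.
3. **Sharp rates** (Section 5) for Hölder classes, Gaussian-kernel classes and majority votes.

**Roadmap.** Section 2 gives the definitions, and Sections 3–5 give the results. Earlier work is discussed in Section 6 and limitations in Section 7. All proofs are in the appendices.

## 2 Setting, notation and a running example

**Data and learners.** Inputs have a fixed law $\mu$ on a standard Borel space $\mathcal X$, and labels are $\pm1$. The regression function is $f(x)=\mathbb E[Y\mid X=x]$, and $|f(x)|$ is the *margin*. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$.

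A learner maps $n$ independent examples and a random seed to a classifier $h_W$. Its excess risk is $\int|f(x)|\,\mathbb P_f(h_W(x)\ne\operatorname{sign}f(x))\,d\mu(x)$. Let
$$G_x(f)=\mathbb E_f\,h_W(x).$$
The mode at $x$ is the sign of $G_x(f)$. The *modal bias* is the integral of $|f|$ over the inputs where the mode is wrong. The *expressed information* $V_f(x)$ is the entropy of $h_W(x)$ in bits, and $\mathbb EV_f=\int V_f\,d\mu$. If $p$ is the probability of either prediction, standard bounds on binary entropy give
$$1-G_x(f)^2\le V_f(x)\le2\sqrt p.\tag{1}$$

**Classes.** Throughout, $\mathcal F\neq\{0\}$ is a convex, symmetric set of measurable functions $\mathcal X\to[-1,1]$, compact in the supremum norm. Put $s_{\max}=\max_{\mathcal F}\|f\|_\infty$.

**Definition 1 (Correct mode).** A learner is *$\tau$-correct* if $f(x)G_x(f)\ge0$ whenever $f\in\mathcal F$ and $|f(x)|>\tau$. It is *strictly* $\tau$-correct if the inequality is strict.

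**Definition 2 (Information at a resolution).** For $s>0$ and $0<\tau<a$, let
$$J_x(s)=\min\Big\{\frac{\|f\|^2}{s^2}:f\in\mathcal F,\ f(x)=s\Big\},\qquad \bar J_x(\tau,a)=\frac1{\ln(a/\tau)}\int_\tau^aJ_x(s)\,\frac{ds}s,$$
with $\min\emptyset=\infty$. Put $J=\inf_xJ_x$, and define $\bar J$ from $J$ in the same way. The *critical margin* is
$$\rho_n(\tau)=\inf\{a\ge2\tau:\ na^2\bar J(\tau,a)\ge1\}.$$

One can read $1/J(s)$ as the effective dimension of the class at resolution $s$. When $2\tau<\rho_n(\tau)<s_{\max}$, the number $n\rho_n(\tau)^2$ is the harmonic mean of this dimension over the logarithmic scales between $\tau$ and $\rho_n(\tau)$.

Scaling $f$ shows that $J_x$ and $J$ are nondecreasing, so their averages are nondecreasing in $a$. Also $J(s)\le1$ for $s<s_{\max}$, and $J(s)=\infty$ for $s>s_{\max}$. Finally, if $J\ge I$ on $(s,\infty)$, then
$$\|f\|^2\ge I\|f\|_\infty^2\quad\text{for all }f\in\mathcal F\text{ with }\|f\|_\infty>s.\tag{2}$$

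**Definition 3 (Regular class).** $\mathcal F$ is *regular* if there are $D,s_0>0$ such that $0<J_x(2s)\le DJ(s)<\infty$ for all $x$ and all $s\le s_0$.

In words, all inputs are comparably hard, and so are neighbouring resolutions. Iterating gives $c,\gamma>0$ with
$$J(s)\ge c\,(s/a)^\gamma J(a)\qquad(0<s\le a<s_{\max}).\tag{3}$$
Positive constants $c,C$, and those in $\asymp$, may change between occurrences. They depend only on $(\mathcal F,\mu)$ and on constants in the hypotheses.

**Example (Running example).** Let $\mathcal H_\beta$ be the unit ball of the Hölder space of order $\beta>0$ on $[0,1]^d$, and let $\mu$ have a density bounded above and below. This class is regular, with $J(s)\asymp s^{d/\beta}$ for $s<s_{\max}$ (Appendix C). We write
$$t_n=n^{-\beta/(2\beta+d)}$$
for its minimax rate of estimating $f(x)$.

## 3 What a correct mode forces a learner to express

The first result needs no regularity.

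**Theorem 1 (Lower bound on expression).** *Let a learner be $\tau$-correct, with $\tau>0$, and let $a\ge1000\tau$. For every $f\in\frac12\mathcal F$ and every $x$ with $|f(x)|\le a/16$,*
$$V_f(x)\ \ge\ 1-G_x(f)^2\ \ge\ 1-144\,n\,a^2\,\bar J_x(\tau,a).$$

Without a constraint on the mode, the information available at margin $a$ is $na^2J_x(a)$. Under the constraint, the learner can use only the average of $J_x$ over the resolutions down to $\tau$. The bound applies even to a learner designed with the particular $f$ in mind.

**Corollary 2 (Zero modal bias means a fair coin).** *Let $\mathcal F$ be regular, with infinite-dimensional span. Then every $0$-correct learner has $V_f(x)=1$ for all $f\in\mathcal F$ and all $x$.*

So no useful learner has a correct mode at every input throughout such a class.

## 4 A learner that expresses no more than it must

**Theorem 3 (Matching learner).** *Let $\mathcal F$ be regular. For every $n$ and $\tau>0$ there is a strictly $\tau$-correct learner such that, for all $f\in\mathcal F$ and all $x$,*
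$$\mathbb P_f\big(h_W(x)\ne\operatorname{sign}f(x)\big)\le C\exp\Big(-\frac{c\,|f(x)|}{\rho_n(\tau)}\Big).$$
*If $\mu$ has no atoms, the learner can be chosen to interpolate.*

The construction mixes two predictors. A *fine* predictor works at resolution $\tau$. It leans the right way at every margin above $\tau$, but possibly only slightly. A *coarse* predictor leans strongly, but may lean the wrong way at small margins. We multiply the coarse predictor by a gate whose mean is so small at those margins that the fine predictor decides the mode. Each resolution contributes a factor to this smallness, which is how the integral in Definition 2 arises.

Say that $f$ has *exact margin exponent* $\alpha>0$ if $\mu(|f|\le t)\asymp t^\alpha$ for $0<t\le1$.

**Corollary 4 (The trade-off).** *Let $\mathcal F$ be regular, and suppose that $\rho=\rho_n(\tau)\ge C\tau$.*

*(a) Every $\tau$-correct learner has $V_f(x)\ge\frac12$ whenever $f\in\frac12\mathcal F$ and $|f(x)|\le c\rho$.*

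*(b) Let $f\in\frac12\mathcal F$ have exact margin exponent $\alpha$. Over all $\tau$-correct learners,*
$$\inf\mathbb EV_f\asymp\rho^\alpha,\qquad\inf(\text{excess risk at }f)\asymp\rho^{1+\alpha}.$$
*The learner of Theorem 3 attains both orders for all such $f$.*

## 5 Rates and majority votes

### 5.1 Hölder and Gaussian-kernel classes

Let $\mathcal G_d$ consist of the real functions on the $d$-dimensional torus with $\sum_{k\in\mathbb Z^d}|\hat f_k|^2e^{|k|^2}\le c_d$, where $c_d$ is small enough that $|f|\le1$. This is a ball for the periodic Gaussian kernel. Here $\mu$ is uniform.

**Proposition 5 (Critical margins).** *The classes $\mathcal H_\beta$ and $\mathcal G_d$ are regular. For $n\ge C$ they have the orders in the table, where $L=\ln(1/\tau)$. The ranges are $e^{-n}\le\tau\le ct_n$ for $\mathcal H_\beta$, and $\ln n\le L\le\sqrt n$ for $\mathcal G_d$.*

| Class | $n\rho_n(\tau)^2$ | $1/J(\tau)$ |
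|---|---|---|
| $\mathcal H_\beta$ | $n\,t_n^2\,\big(\ln(t_n/\tau)\big)^{2\beta/(2\beta+d)}$ | $\tau^{-d/\beta}$ |
| $\mathcal G_1$ | $\sqrt L$ | $\sqrt L$ |
| $\mathcal G_2$ | $L/\ln(2L/\ln n)$ | $L$ |
| $\mathcal G_d$, $d\ge3$ | $L\,(\ln n)^{d/2-1}$ | $L^{d/2}$ |

The last column is the corresponding price of *mean* bias $\tau$. For the Gaussian kernel the two prices agree in dimension one. From dimension two on, a correct mode is cheaper once $L/\ln n\to\infty$.

The Hölder rate is unchanged if we constrain only the integrated modal bias, which is the quantity in Nikolaou's decomposition.

**Proposition 6 (Running example, continued).** *Let $n\ge C$ and $e^{-n}\le\delta\le n^{-C}$. Let $f\in\frac12\mathcal H_\beta$ have exact margin exponent $\alpha$. Over all learners whose modal bias is at most $\delta$ throughout $\mathcal H_\beta$,*
$$\inf\mathbb EV_f\asymp\Big(\frac{\ln(1/\delta)}n\Big)^{\alpha\beta/(2\beta+d)}.$$

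### 5.2 Accurate voters and an optimal vote

We can now answer (Q2).

**Proposition 7 (The price of an optimal vote).** *Let $\mathcal F=\mathcal H_\beta$, let $B$ be odd with $C\le B\le n^{2\beta/d}$, and put $\rho=(\ln B/n)^{\beta/(2\beta+d)}$.*

*(a) There is a learner on $n$ examples that errs at $x$ with probability at most $Ce^{-c|f(x)|/\rho}$, while the majority of $B$ independent copies errs with probability at most $Ce^{-c|f(x)|/t_{nB}}$. Both bounds hold for all $f\in\mathcal F$ and all $x$.*

*(b) If the vote of any learner satisfies a bound of the second form, then each copy has $V_f(x)\ge\frac12$ whenever $f\in\frac12\mathcal F$ and $|f(x)|\le c\rho$.*

The vote performs like an optimal learner with $nB$ examples, and each voter performs like one with $n/\ln B$ examples. By (b), the voters cannot do better.

## 6 Connections to existing work

**Bias and variance in classification.** The mode and its error come from Domingos (2000); see also Kohavi and Wolpert (1996). Friedman (1997) stressed that bias affects classification through its sign. Sun, Qiao and Cheng (2016) give the order $t_n^\alpha$ for the disagreement of rate-optimal plug-in classifiers, building on Audibert and Tsybakov (2007). Our results concern modal bias below the minimax scale, where that order can no longer be attained.

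**Lower bounds for bias–variance trade-offs.** The function $J_x$ reparametrizes the modulus of continuity of Donoho and Liu (1991). Low (1995) solved the trade-off for mean bias in Gaussian white noise, and Derumigny and Schmidt-Hieber (2023a) gave general inequalities for it.

The closest lower bound we know is that of Derumigny and Schmidt-Hieber (2023b, Theorem 4.1). In the one-dimensional white noise model, median bias $O(t_n)$ forces a worst-case mean absolute deviation of order at least $t_n$. That bound does not grow as the bias shrinks. The sign of an estimator whose median is within $\tau$ of $f(x)$ is $\tau$-correct. For binary labels, Theorem 1 therefore gives a bound that does grow, and that holds at each $f\in\frac12\mathcal F$.

**Median unbiasedness.** Corollary 2 is in the tradition of the nonexistence results of Liu and Brown (1993) and Hirano and Porter (2012). The latter also use the smoothness of expectations in the parameter. Kuchibhotla, Balakrishnan and Wasserman (2022) obtain nearly median-unbiased estimators by choosing a random endpoint of a confidence interval. Our gate shares their idea of randomizing when the evidence is weak.

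**Votes of independent classifiers.** Qiao, Duan and Cheng (2019) show that a vote of nearest-neighbour rules attains the pooled rate, and they note that their voters are individually suboptimal. Their choice of $k$ makes each voter's noise level $k^{-1/2}$ exceed $t_n$ by a factor $B^{d/(4\beta+2d)}$. For known $\mu$, Proposition 7 replaces this factor by the optimal one, $(\ln B)^{\beta/(2\beta+d)}$.

**Tools.** At a single resolution, Lemma S1 is the optimal-recovery construction of linear estimators (Donoho, 1994). The random multiplier in Appendix B is a smooth variant of M. Riesz's interpolation formula. The passage between levels resembles the method of Lepski (1990). Interpolation is obtained by the look-up table of Nikolaou's memorize-and-smooth learner.

## 7 Discussion and conclusion

**Summary.** On a Hölder class, modal bias can be reduced exponentially for a polynomial increase in expression, but it cannot be removed. Mean bias has no such discount. This is consistent with the contrast between classification and regression that Nikolaou observed.

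**Limitations and directions for future work.**

- The lower bounds concern guarantees over a class. A learner can still have zero modal bias on one particular distribution.
- The matching learner knows $\mathcal F$ and $\mu$, and its constants are large. Whether the same rates always hold for unknown $\mu$ is open. The lower bounds apply either way.
- We treat binary labels only.

## Appendix A. Proofs for Section 3

**Proof of Theorem 1.** Write $\bar J=\bar J_x(\tau,a)$, which we may assume finite. Let $m=\lfloor\log_{1000}(a/\tau)\rfloor\ge1$. For $1\le k\le m+1$, choose
$$g_k\in(2^k/a)\mathcal F,\qquad g_k(x)=1,\qquad\|g_k\|^2=J_x(2^{-k}a).$$
Since $J_x$ is nondecreasing,
$$\sum_{k=1}^m\|g_k\|^2\le\log_2(a/\tau)\,\bar J\le20m\bar J,\qquad\|g_{m+1}\|^2\le20\bar J.\tag{S1}$$

*Step 1: a curve with many sign changes.* Consider the Blaschke product
$$p(\lambda)=\prod_{j=1}^m\frac{\lambda-z_j}{1-z_j\lambda},\qquad z_j=\frac{2j-1}{8m}.$$
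It satisfies $p(1)=1$, $|p|=1$ on the unit circle, and $|p|\le4^{-m}$ on $[0,\frac14]$. At the points $\lambda_l=l/(4m)$, $0\le l\le m$, its signs alternate, and
$$|p(\lambda_l)|\ge(8m)^{-m}\,l!\,(m-l)!\ge(16m)^{-m}m!\ge(16e)^{-m}.$$

Let $b=f(x)$, and choose $b'=\pm a/16$ with $bb'\ge0$. Put $f_\lambda=f+v_\lambda$, where
$$v_\lambda=-b(1-\lambda)\sum_{k=1}^m\lambda^{k-1}g_k+\Big[p(\lambda)\big(b+b'(1-\lambda)\big)-b\lambda^m\Big]g_{m+1}.$$
Then $f_1=f$ and $f_\lambda(x)=p(\lambda)(b+b'(1-\lambda))$.

For $\lambda\in[0,\frac14]$ we have $v_\lambda\in\frac7{16}\mathcal F$, because
$$\frac1{16}\Big(\sum_{k\ge1}4^{1-k}2^k+3\cdot4^{-m}2^{m+1}\Big)\le\frac7{16}.$$
Hence $f_\lambda\in\mathcal F$. Moreover,
$$|f_{\lambda_l}(x)|\ge\tfrac{3a}{64}(16e)^{-m}>1000^{-m}a\ge\tau.$$
As the learner is $\tau$-correct,
$$b'\,p(\lambda_l)\,G_x(f_{\lambda_l})\ge0\qquad(0\le l\le m).\tag{S2}$$

*Step 2: growth along the curve.* For complex $\lambda$, define
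$$\Gamma(\lambda)=\mathbb E_f\Big[h_W(x)\prod_{i=1}^n\Big(1+\frac{Y_iv_\lambda(X_i)}{1+Y_if(X_i)}\Big)\Big].$$
This function is analytic for $|\lambda|<4$. It equals $G_x(f_\lambda)$ on $[0,\frac14]\cup\{1\}$.

The product has mean $1$ and second absolute moment $(1+\int|v_\lambda|^2/(1-f^2)\,d\mu)^n$. Since $|f|\le\frac12$, this moment is at most $e^{w}$, where $w=w(\lambda)=\frac43n\|v_\lambda\|^2$. By Cauchy–Schwarz,
$$|\Gamma(\lambda)-\Gamma(1)|\le\sqrt{e^w-1}\le\sqrt w\,e^{w/2}.\tag{S3}$$

Let $r=1-\frac1{2m}$. On the unit circle, the Poisson kernel at $r$ satisfies
$$\frac{1-r^2}{|\lambda-r|^2}=\frac{1-r^2}{(1-r)^2+r|1-\lambda|^2}\le\frac2{m|1-\lambda|^2}.$$
Let $\bar w$ be the average of $w$ under this kernel. For the first term of $v_\lambda$, the factor $|1-\lambda|^2$ cancels and Parseval's identity applies. The coefficient of $g_{m+1}$ has modulus at most $a/4$. With (S1), we obtain
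$$\bar w\le\frac{8n}3\Big(\frac{2b^2}m\,20m\bar J+\frac{a^2}{16}\,20\bar J\Big)\le4na^2\bar J.$$
Also $w(r)\le\bar w$, because $w$ is subharmonic.

*Step 3: the zeros.* By (S2), for each $\epsilon>0$ the function $\Gamma+\epsilon b'p$ has at least $m$ zeros in $(0,\frac14)$. In the Poisson–Jensen formula at $r$, each such zero $z$ contributes a factor $(r-z)/(1-zr)\le r$, and all other zeros contribute at most $1$.

By (S3), on the circle this function has modulus at most $e^{w/2}(|\Gamma(1)|+\epsilon|b'|+\sqrt w)$. Use the concavity of the logarithm and the square root, note that $r^m\le e^{-1/2}$, and let $\epsilon\to0$. This gives the second inequality in
$$|\Gamma(1)|-\sqrt{\bar w}\,e^{\bar w/2}\ \le\ |\Gamma(r)|\ \le\ e^{-1/2}e^{\bar w/2}\big(|\Gamma(1)|+\sqrt{\bar w}\big).$$
The first inequality is (S3) at $r$. If $\bar w\le\frac14$, then
$$|\Gamma(1)|\le\frac{e^{1/8}+e^{-3/8}}{1-e^{-3/8}}\sqrt{\bar w}\le6\sqrt{\bar w}.$$
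Otherwise this bound is trivial. Hence $G_x(f)^2\le144na^2\bar J$, and (1) completes the proof. ∎

**Proof of Corollary 2.** Suppose $J(0+)>0$. By (2), $\|g\|_\infty^2\le\|g\|^2/J(0+)$ on the span of $\mathcal F$. Any orthonormal $e_1,\dots,e_k$ in the span then satisfy $\sum_ie_i(y)^2\le1/J(0+)$ for all $y$. Integrating gives $k\le1/J(0+)$, which contradicts infinite dimension.

So $J(0+)=0$, and regularity gives $\bar J_x(\tau,s_0)\to0$ as $\tau\to0$. By Theorem 1, $G_x(rf)=0$ for all $f\in\mathcal F$ and all small $r$. This is a polynomial in $r$, so it also vanishes at $r=1$. ∎

## Appendix B. Proofs for Section 4

In Lemmas S1–S3, all constants are absolute.

### B.1 Weights for several resolutions

**Lemma S1.** *Fix $x$. Let $s_1\ge\dots\ge s_M>0$ and $I_j>0$, with $I_{j+1}\le I_j/100$ and $J\ge I_j$ on $(s_j,\infty)$. There are functions $\varphi_j$ with $|\varphi_j|\le4/I_j$ and $\|\varphi_j\|^2\le8/I_j$ such that*

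*(a) $|\langle\varphi_j,f\rangle-f(x)|\le s_j$ for all $f\in\mathcal F$;*

*(b) $\sum_jI_j|\varphi_j|\le5$ everywhere;*

*(c) $\|\sum_jw_j\varphi_j\|^2\le C\sum_jw_j^2/I_j$ for all $w\in\mathbb R^M$.*

*Proof.* We work downwards from $j=M$. Let $E_j=\{\sum_{k>j}I_k|\varphi_k|>1\}$. By Chebyshev's inequality,
$$\mu(E_j)\le\Big(\sum_{k>j}\sqrt{8I_k}\Big)^2\le I_j/2.$$
Let $f_j$ maximize $f(x)-\frac2{s_jI_j}\|f\mathbf 1_{E_j^c}\|^2$ over $\mathcal F$, and put
$$\psi_j=\frac{4f_j}{s_jI_j},\qquad\varphi_j=\psi_j\mathbf 1_{E_j^c},\qquad e_j=\psi_j\mathbf 1_{E_j}.$$

The maximum is nonnegative, so $\|f_j\mathbf 1_{E_j^c}\|^2\le\frac12s_jI_j\|f_j\|_\infty$. If $\|f_j\|_\infty>s_j$, then (2) and the bound on $\mu(E_j)$ make the left side at least $\frac12I_j\|f_j\|_\infty^2$, a contradiction. Thus $\|f_j\|_\infty\le s_j$. This gives $|\psi_j|\le4/I_j$ and $\|\varphi_j\|^2\le8/I_j$.

(a) First-order optimality gives $f(x)-\langle\varphi_j,f\rangle\le f_j(x)-\langle\varphi_j,f_j\rangle\le s_j$. Apply this to $\pm f$.

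(b) At a given point, take the least $j$ with $\varphi_j\ne0$. Its term is at most $4$. The point lies outside $E_j$, so the later terms sum to at most $1$.

(c) We have $\int|e_k|\,d\mu\le2$. For $j\le k$, this and (a) give
$$|\langle e_j,e_k\rangle|\le8/I_j,\qquad|\langle\psi_j,\psi_k\rangle|\le|\langle\psi_j,\varphi_k\rangle|+|\langle\psi_j,e_k\rangle|\le16/I_j.$$
Since $1/I_j\le10^{j-k}(I_jI_k)^{-1/2}$, summing a geometric series proves the bound in (c) for both $(e_j)$ and $(\psi_j)$. It follows for $\varphi_j=\psi_j-e_j$. ∎

### B.2 A statistic whose mean has exactly the right sign

Take a smooth, odd, $2\pi$-periodic function equal to $u$ on $[-1,1]$. Let $\sum_kb_k\sin ku$ be its sine series, and put $u_0=1/\sum_k|b_k|$. Let $\zeta$ equal $k\operatorname{sign}(b_k)/u_0$ with probability $u_0|b_k|$. Then
$$\mathbb E\sin(u\zeta)=u\quad(|u|\le u_0),\qquad\mathbb E\zeta=1,\qquad\mathbb E\zeta^2<\infty.\tag{S4}$$

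**Lemma S2.** *Let $|\varphi|\le4/I$ and $\|\varphi\|^2\le8/I$. There is a randomized statistic $T\in[-1,1]$ of $n$ examples such that, whenever $\theta=\langle\varphi,f\rangle\ne0$,*
$$\operatorname{sign}(\theta)\,\mathbb E_fT\ge c\min\{1,\ |\theta|\sqrt{nI},\ |\theta|\,nI\}.$$

*Proof.* Let
$$\Phi(z)=\frac2\pi\int_0^1(1-u)\frac{\sin uz}u\,du,\qquad\text{so that}\quad\Phi'(z)=\frac{2(1-\cos z)}{\pi z^2}.$$
The function $\Phi$ is odd and increasing, $|\Phi|\le1$, and $\Phi'\ge\frac15$ on $[-2,2]$. By (S4),
$$\tfrac12\,\mathbb E[\Phi(z+\zeta v)-\Phi(z-\zeta v)]=v\,\Phi'(z)\qquad(|v|\le u_0).$$

Put $t=c\min\{\sqrt{nI},nI\}$ with $c$ small, so that $|t\varphi/n|\le u_0$. With independent copies $\zeta_i$ of $\zeta$, let $Z_k=\frac tn\sum_{i\le k}\zeta_iY_i\varphi(X_i)$ and $T=\Phi(Z_n)$. By symmetry, $\mathbb E_0T=0$. Differentiating the product law and using the last display gives
$$\frac d{dr}\mathbb E_{rf}T=t\theta\;\mathbb E_{rf}\Phi'(Z_{n-1}).$$
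The last expectation is always nonnegative. For $0\le r\le\min\{1,1/(t|\theta|)\}$,
$$\mathbb E_{rf}Z_{n-1}^2\le\frac{8t^2\,\mathbb E\zeta^2}{nI}+(rt\theta)^2\le2,$$
so by Chebyshev's inequality it is at least $\frac1{10}$. Integrate over $r\in[0,1]$. ∎

### B.3 The gate

**Lemma S3.** *There are $\varepsilon\in(0,1)$ and $C_0\ge1$ with the following property. Let $0<a\le1$, and let $\varphi_j$ and $I_j\le1$ be as in Lemma S1. Suppose $m_j=\lfloor\varepsilon na^2I_j\rfloor\ge1$ for all $j\le M$. Then there is a statistic $U\in[-1,1]$ of $n$ examples such that, with $\theta_j=\langle\varphi_j,f\rangle/a$,*

*(a) $\mathbb E_fU\ge c$ if $\frac12\le|\theta_j|\le\frac52$ for all $j$;*

*(b) $|\mathbb E_fU|\le\prod_j(C_0|\theta_j|)^{m_j/25}$ if $|\theta_j|\le1$ for all $j$.*

*Proof.* The constants $C$ below do not depend on $\varepsilon$. Note that $m_j\ge100m_{j+1}$ and $m_1\le\varepsilon n$.

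*Step 1: a target function.* Let $\chi$ be $0$ on $[0,\frac1{50}]$, $1$ on $[\frac1{25},1]$, and linear in between. Define
$$\Psi_m(z)=\sum_{l=0}^m\chi(l/m)\binom ml\sin^{2l}(z/2)\cos^{2(m-l)}(z/2).$$
This trigonometric polynomial has degree at most $m$, takes values in $[0,1]$, and has a zero of order at least $m/25$ at $0$. For $\frac12\le|z|\le\frac52$ we have $\sin^2(z/2)>0.06$, so Hoeffding's inequality gives $\Psi_m(z)\ge1-e^{-m/1250}$.

The function $\chi$ is $50$-Lipschitz, and $|\sin^2(z/2)|+|\cos^2(z/2)|=\cosh(\operatorname{Im}z)$. Differentiating the Bernstein polynomial therefore gives, for real $z$ and $y$,
$$|\Psi_m'(z+iy)|\le25\cosh^my\le25e^{my^2/2}.$$
By Parseval's identity, $\sum_tt^2|\hat\Psi_m(t)|^2e^{-2ty}\le625e^{my^2}$. Averaging over $y\sim N(0,\frac1{4m})$ gives $\sum_tt^2|\hat\Psi_m(t)|^2e^{t^2/(2m)}\le C$. By Cauchy–Schwarz,
$$\sum_{|t|>m^{1/4}}|\hat\Psi_m(t)|\,e^{t^2/(4m)}\le Cm^{-1/8}.$$
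In particular, the part of $\Psi_m$ with frequencies $|t|\le m^{1/4}$ has supremum norm at most $1+Cm^{-1/8}$.

Put $\Psi(z)=\prod_j\Psi_{m_j}(z_j)$ on $\mathbb R^M$. For $w\in\mathbb Z^M$, let $q(w)=1+\sum_jw_j^2/m_j$. Let $\mathcal T_w$ be the space of trigonometric polynomials whose frequencies satisfy $|t_j-w_j|\le m_j^{1/4}$ for all $j$, with the supremum norm.

Split each factor of $\Psi$ into its low-frequency part, indexed by $w_j=0$, and its individual remaining frequencies $w_j$. Expanding the product gives a finite sum
$$\Psi=\sum_wP_w,\qquad P_w\in\mathcal T_w,\qquad\sum_w\|P_w\|_\infty e^{q(w)/4}\le e^{1/4}\prod_j\big(1+Cm_j^{-1/8}\big)\le C.\tag{S5}$$
By Bernstein's inequality for trigonometric polynomials, the derivative $v\cdot\nabla$ has norm on $\mathcal T_w$ at most
$$\sigma_w(v)=|v\cdot w|+\sum_j|v_j|m_j^{1/4}.$$

*Step 2: a bounded statistic.* Let $v(y)=(\varphi_j(y)/(na))_{j\le M}$. Define operators by
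$$A_iP(z)=\mathbb E_\zeta P\big(z+\zeta Y_iv(X_i)\big),$$
$$\Delta P(z)=\int\mathbb E_\zeta\Big[P(z)-\tfrac12P(z+\zeta v(y))-\tfrac12P(z-\zeta v(y))\Big]d\mu(y).$$
They are Fourier multipliers and preserve real functions. Put
$$U_0=\Big[\prod_{i=1}^n(A_i+\Delta)\,\Psi\Big](0).$$

Each $A_i$ is a contraction on $\mathcal T_w$. Taylor's formula, Lemma S1(c) and the inequality $1/(na^2I_j)\le\varepsilon/m_j$ give
$$n\|\Delta\|_{\mathcal T_w}\le Cn\int\sigma_w(v(y))^2d\mu(y)\le C\varepsilon\Big[\sum_j\frac{w_j^2}{m_j}+\Big(\sum_jm_j^{-1/4}\Big)^2\Big]\le C\varepsilon q(w).$$
For small $\varepsilon$, (S5) then yields, for every sample,
$$|U_0|\le\sum_w\|P_w\|_\infty e^{C\varepsilon q(w)}\le C',$$
where we take $C'\ge1$. Let $U=U_0/C'$.

*Step 3: its mean.* For each frequency $t$ of $\Psi$, Lemma S1(b) gives $|t\cdot v(y)|\le5\varepsilon$, which we may assume is at most $u_0$. By (S4), the multiplier of $A_k$ at $t$ is
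$$\mathbb E_\zeta\cos(\zeta\,t\cdot v(X_k))+iY_k\,t\cdot v(X_k).$$
The multiplier of $\Delta$ is one minus the mean of the cosine term. By independence,
$$\mathbb E_fU_0=F(\theta):=\sum_t\hat\Psi(t)\Big(1+\frac{i\,t\cdot\theta}n\Big)^n=\Big[\Big(1+\frac{\theta\cdot\nabla}n\Big)^n\Psi\Big](0).$$

*Step 4: part (a).* If all $|\theta_j|\le\frac52$, Cauchy–Schwarz gives $\sigma_w(\theta)^2\le Cm_1q(w)\le C\varepsilon nq(w)$. On $\mathcal T_w$, the operator $1+\theta\cdot\nabla/n$ is within $\sigma_w(\theta)^2/(2n^2)$ of translation by $\theta/n$, which is an isometry. Hence, for small $\varepsilon$,
$$|F(\theta)-\Psi(\theta)|\le\sum_w\|P_w\|_\infty\big(e^{C\varepsilon q(w)}-1\big)\le C\varepsilon,$$
by convexity of the exponential and (S5). Under the hypothesis of (a), $\Psi(\theta)\ge\prod_{k\ge1}(1-e^{-k/1250})>0$. A small enough $\varepsilon$ proves (a).

*Step 5: part (b).* Each homogeneous part of the polynomial $F$ is a scalar multiple of the corresponding part of the Taylor series of $\Psi$. So $F$ is divisible by $\prod_j\theta_j^{\lceil m_j/25\rceil}$. Since $|\hat\Psi(t)|\le1$, on the complex unit polydisc we have
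$$|F|\le\prod_j(2m_j+1)e^{m_j}\le\prod_je^{3m_j}.$$
The maximum principle, applied to the quotient, gives (b) with $C_0=e^{75}$. ∎

### B.4 Assembling the learner

**Lemma S4.** *Let $\mathcal F$ be regular. There are $c_0\in(0,1)$ and $C_1\ge1$ with the following property. If $2\tau\le a<s_{\max}$ and $na^2\bar J(\tau,a)\ge C_1$, then for each $x$ there is a $\pm1$ vote, computed from $4n$ examples, such that for all $f\in\mathcal F$:*

- *its mean has strictly the sign of $f(x)$ if $|f(x)|>\tau$;*
- *its mean has modulus at least $c_0$ if $a\le|f(x)|\le2a$.*

*Proof.* Let $\Lambda=\ln(a/\tau)$ and $C_2=2C_0$. Let $I_1>I_2>\cdots$ list the numbers $100^{-k}$, $k\ge1$, that are at most $J(a/C_2)$. Put
$$s_j=\inf\{s\in[\tau/C_2,a/C_2]:J(s)\ge I_j\},\qquad u_j=\ln\frac a{C_2s_j}\in[0,\Lambda].$$
On this interval, $J(s)\le100\sum_jI_j\mathbf 1\{s\ge s_j\}$. Integrating against $ds/s$ and using (3) gives $\sum_jI_ju_j\ge c\Lambda\bar J(\tau,a)$.

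Let $M$ be the number of indices with $m_j=\lfloor\varepsilon na^2I_j\rfloor\ge1$. The remaining indices contribute at most $2\Lambda$ to $\sum_j\varepsilon na^2I_ju_j$. So for large $C_1$ we have $M\ge1$ and
$$\sum_{j\le M}m_ju_j\ge cC_1\Lambda.\tag{S6}$$

Apply Lemma S1 to $(s_j,I_j)_{j\le M}$. On four disjoint samples of size $n$, compute:

- two copies $U,U'$ of the gate;
- the statistic $T_1$ of Lemma S2 for $\varphi_M$;
- the statistic $T_2$ of Lemma S2 for the weight that Lemma S1 gives for the single pair $(\tau/2,J(\tau/2))$.

Output a random sign with conditional mean $\frac12(UU'T_1+T_2)$. Its mean is
$$\tfrac12\big[(\mathbb EU)^2\,\mathbb ET_1+\mathbb ET_2\big].$$

Suppose $f(x)>\tau$; the negative case is symmetric. By Lemma S2, (3) and $na^2J(a)\ge1$,
$$\mathbb ET_2\ge c\min\{1,n\tau^2J(\tau/2)\}\ge ce^{-(2+\gamma)\Lambda}.$$
If $f(x)>s_M$, then $\mathbb ET_1>0$, and the mean is positive. Otherwise $C_0|\theta_j|\le2C_0s_j/a=e^{-u_j}$ for all $j\le M$. Lemma S3(b) and (S6) then give $(\mathbb EU)^2\le e^{-cC_1\Lambda}$. Since $\Lambda\ge\ln2$, this is less than $\mathbb ET_2$ for large $C_1$, and the mean is again positive.

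If $a\le f(x)\le2a$, then all $\theta_j\in[\frac12,\frac52]$, so $\mathbb EU\ge c$. Also $\mathbb ET_1\ge c$, because $\langle\varphi_M,f\rangle\ge a/2$ and $na^2I_M\ge1$. ∎

**Proof of Theorem 3.** Using a finite net of $\mathcal F$, partition $\mathcal X$ into finitely many measurable cells on which every $f\in\mathcal F$ varies by at most $\tau/2$. We make one prediction per cell, designed for a representative point. A margin above $\tau$ keeps its sign and at least half its size at the representative. For smaller margins the error bound is trivial. So it suffices to treat one point $x$, with $\tau/2$ in place of $\tau$ in the condition on the mode.

*Construction.* Write $\rho=\rho_n(\tau)$, and let $K\ge2$ be a large constant. The *levels* are the integers $l\ge0$ with $a_l=2^lK\rho<s_{\max}$. If there are none, the error bound is trivial, and Lemmas S1 and S2 at resolution $\tau/2$ give a strictly correct mode. (If $\tau/2\ge s_{\max}$, there is nothing to prove.)

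Since $a_l\ge2\rho$, the definition of $\rho$ gives
$$1\ge\bar J(\tau/2,a_l)\ge\tfrac12\bar J(\tau,a_l)\ge\frac1{8n\rho^2}.$$
So Lemma S4 applies to $(\tau/2,a_l)$ with sample size
$$n_l=\lceil8C_1n\rho^2/a_l^2\rceil\le16C_1n/(K^24^l).$$
At level $l$, compute $2^l$ such votes, all on disjoint data. In total this uses at most $128C_1n/K^2\le n$ examples.

Let $S_l$ be the sign of the average vote at level $l$ if that average has modulus at least $c_0/2$, and let $S_l=0$ otherwise. Predict the nonzero $S_l$ of highest index. One exists, because level $0$ has a single vote.

*The mode.* Suppose $f(x)>\tau/2$; the negative case is symmetric. At every level, each attainable positive vote total is more likely than its negative, so $\mathbb ES_l>0$. By independence,
$$G_x(f)=\sum_l\mathbb ES_l\prod_{k>l}\mathbb P(S_k=0)>0.$$

*The error.* If $f(x)\le K\rho$, the bound is trivial. Otherwise $a_l<f(x)\le2a_l$ for some level $l$. An error requires either $S_l\ne1$, or $S_k=-1$ for some $k>l$. By Hoeffding's inequality, its probability is at most
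$$\sum_{k\ge l}e^{-2^kc_0^2/8}\le Ce^{-cf(x)/\rho}.$$

*Interpolation.* If $\mu$ has no atoms, the training inputs are almost surely distinct. Returning the training label at each of them leaves the law of $h_W(x)$ unchanged for every fixed $x$. ∎

**Proof of Corollary 4.** (a) Since $\rho>2\tau$, we have $\rho\le s_{\max}\le1$. Take $a=c_1\rho$, with $c_1\le\min\{\frac12,s_0\}$ and $576Dc_1^2\le\frac12$. If $\rho\ge1000\tau/c_1$, then
$$144na^2\bar J_x(\tau,a)\le576Dc_1^2\cdot n(\rho/2)^2\bar J(\tau,\rho/2)\le\tfrac12.$$
Now apply Theorem 1.

(b) For small $c'$, the set $\{c'\rho<|f|\le c\rho\}$ has measure of order $\rho^\alpha$. On this set $V_f\ge\frac12$, so by (1) the error probability is at least $\frac1{16}$. This gives both lower bounds. For the upper bounds, use Theorem 3 and (1), and sum over the sets $\{k\rho\le|f|<(k+1)\rho\}$. These have measure at most $C((k+1)\rho)^\alpha$. ∎

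## Appendix C. Proofs for Section 5

**Proof of Proposition 5.** *Hölder classes.* Let $s$ be small. A smooth bump of height $s$ and width $Cs^{1/\beta}$ shows that $J_x(s)\le Cs^{d/\beta}$.

Conversely, let $f(x)=s$, and take a cube in $[0,1]^d$ with vertex $x$ and side $(\eta s)^{1/\beta}$. On this cube, $f$ is within $C\eta s$ of its Taylor polynomial at $x$. By equivalence of norms on polynomials of bounded degree, that polynomial has root mean square at least $cs$ on the cube. A small constant $\eta$ gives $J_x(s)\ge cs^{d/\beta}$.

Hence the class is regular. For $2\tau\le a<s_{\max}$,
$$na^2\bar J(\tau,a)\asymp\frac{(a/t_n)^{2+d/\beta}}{\ln(a/t_n)+\ln(t_n/\tau)}.$$
Take $a=u\,t_n(\ln(t_n/\tau))^{\beta/(2\beta+d)}$. For a small constant $u$, and $\tau$ in the stated range, $a$ is admissible and the left side is below $1$. For a large constant $u$, the left side exceeds $1$ unless $a\ge s_{\max}$. In either case $\rho_n(\tau)\le a$.

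*Gaussian-kernel classes.* Here $J_x=J$ by translation invariance. Take the Dirichlet kernel with frequencies $|k|\le Q=\sqrt{\ln(1/s)}$, scaled to height $s$. It lies in $\mathcal G_d$ for small $s$, so $J(s)\le CQ^{-d}$.

Conversely, Cauchy–Schwarz gives $|f(x)|\le CQ^{d/2}\|f\|+Ce^{-Q^2/4}$ for all $Q\ge1$. Taking $Q^2=8\ln(1/s)$ proves $J(s)\asymp(\ln(1/s))^{-d/2}$ for small $s$, and hence regularity.

Uniformly for $n^{-1/2}\le a\le n^{-1/5}$,
$$\bar J(\tau,a)\asymp\frac1L\int_{\ln(1/a)}^Lu^{-d/2}\,du.$$
The reciprocal has the order shown in the table. For large $n$, the quantity $na^2\bar J(\tau,a)$ is below $1$ at the left end of this range of $a$ and above $1$ at the right end. ∎

**Proof of Proposition 6.** For the upper bound, use Theorem 3 with $\tau=\delta$. A strictly $\delta$-correct learner has modal bias at most $\delta$, and Corollary 4 and Proposition 5 give the rate.

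For the lower bound, let $\beta'=\min\{\beta,1\}$ and $\tau=C'\delta^{1/(2+d/\beta')}$, with $C'$ large. For large $C$ we have $e^{-n}\le\tau\le1/n$ and $\ln(t_n/\tau)\asymp\ln(1/\delta)$. Take $a=c_1\rho_n(\tau)$ as in the proof of Corollary 4. Partition $[0,1]^d$ into cubes of measure at least $c\tau^{d/\beta'}$, on which every member of $\mathcal H_\beta$ varies by at most $\tau/2$.

Consider a cube that contains a point $x$ with $|f(x)|\le a/16$. Construct the functions $f_{\lambda_0},\dots,f_{\lambda_m}$ of Appendix A at $x$. Each keeps its sign and has modulus above $\tau/2$ throughout the cube. So the points of the cube where the mode is wrong for at least one of them have measure at most
$$2(m+1)\delta/\tau\le2\delta/\tau^2.$$
For large $C'$, this is at most half the measure of the cube.

At every other point $x'$ of the cube, (S2) holds with $G_{x'}$ in place of $G_x$. Steps 2 and 3 of Appendix A use no other property of the learner, so $V_f(x')\ge\frac12$. Summing over cubes gives
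$$\mathbb EV_f\ge\tfrac14\,\mu(|f|\le a/16)\ge c\,\rho_n(\tau)^\alpha.$$
Proposition 5 completes the proof. ∎

**Proof of Proposition 7.** (a) Let $\tau=t_{nB}$ and $n'=\lfloor n/3\rfloor$. By Proposition 5, $\rho_{n'}(\tau)\asymp\rho\le C\tau\sqrt B$. Also
$$n'J(\tau/4)\asymp\frac1{B\tau^2}\ge1,$$
because $B\le n^{2\beta/d}$.

Predict the majority of three signs computed on disjoint samples of size $n'$. Two come from the learner of Theorem 3. The third has conditional mean $T$, the statistic of Lemma S2 for the weight at resolution $\tau/4$ at the representative of the cell.

The claimed bounds are trivial for $|f(x)|\le\tau$, so by symmetry let $f(x)>\tau$. The first two signs have a common mean $G>0$. For the third, $\theta\ge f(x)/4$, so its mean is
$$Q\ge c\min\{1,f(x)/(\tau\sqrt B)\}.$$
The majority of the three has mean $G+\frac12Q(1-G^2)\ge\max\{G,Q/2\}$. Its error probability $p$ is therefore at most $Ce^{-cf(x)/\rho}$.

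By Chernoff's bound, the vote of $B$ copies errs with probability at most $(4p(1-p))^{B/2}$. Fix a large constant $C'$.

- If $f(x)\le C'\tau\sqrt B$, this is at most $(1-Q^2/4)^{B/2}\le e^{-cf(x)^2/\tau^2}$.
- Otherwise $4p\le e^{-cf(x)/\rho}$, and it is at most $e^{-cBf(x)/\rho}$.

Both bounds are at most $e^{-cf(x)/\tau}$.

(b) For a suitable $C'$, the vote is correct with probability above $\frac12$ whenever $|f(x)|>C't_{nB}$. The same must then hold for a single copy, so the learner is $C't_{nB}$-correct. Since $\ln(t_n/(C't_{nB}))\asymp\ln B$ for large $B$, Corollary 4(a) and Proposition 5 apply. ∎
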